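# The Adversarial Corruption Threshold of Unfolding-Based Completion for Gaussian Tensor Rings

Claude

*Autonomous unpublished manuscript*

**Abstract**—Robust tensor ring completion (RTRC) minimizes a sum of nuclear norms of circular unfoldings plus an $\ell_1$ penalty. We determine, including the leading constant, how many adversarial errors it can correct. Consider a tensor ring of fixed order $d\ge3$ with Gaussian cores, rank $r\to\infty$ and mode size $r^7\le n\le\mathrm{poly}(r)$. Its entries are observed independently with probability $p\ge r^2\ln^2n/n^{\lfloor d/2\rfloor}$. The critical fraction of errors among the observations in each slice is
$$\alpha_*=\Big(\frac{2}{\pi r^2}\Big)^{1-1/d}.$$
Above it, $\ell_1$ fitting fails with every sum of convex, orthogonally invariant penalties on unfoldings. Below it, RTRC with explicit parameters is exact. For fully observed rings with orthonormalized cores, a convex program that uses no unfoldings corrects a fraction $r^{-1/2}(\ln r)^{-d}$. We do not claim that this last program is efficient.

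**Index Terms**—Robust tensor ring completion, adversarial corruption, sharp threshold, Loomis–Whitney inequality

## I. INTRODUCTION

Gross errors in data often come in clusters, so recovery guarantees should not depend on where the errors fall. For matrices, robust principal component analysis corrects a constant fraction of randomly placed errors [2]. For an incoherent matrix of rank $R$, it also corrects an arbitrary fraction of order $1/R$ in each row and column [3]–[5].

For tensors, the convex guarantees in [6], [7] assume random error locations. Anandkumar et al. [8] show that a nonconvex tensor method can beat matrix methods on block-sparse errors. Cai, Li and Xia [9] and Shen and Xia [10] allow arbitrary errors in a fraction of each slice, and analyze nonconvex Tucker methods from a suitable initialization. The lower bounds of Oymak et al. [11] and Mu et al. [12] concern Gaussian measurements, where a sum of norms does essentially no better than its best term.

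Building on [13], Huang, Liu and Zhu [1] introduced RTRC for the tensor ring (TR) format. Their guarantee allows a constant fraction of random errors at a sampling rate of order $r^2\ln^2n/n^{\lfloor d/2\rfloor}$, and its argument uses one unfolding. We ask how far that guarantee extends when an adversary sees the tensor and the sample before choosing the errors. For random rings in the regime (2) below, the contributions are the following.

1) No spectral regularizer of unfoldings corrects a fraction $(1+\varepsilon)\alpha_*$ per slice, however it is tuned.

2) RTRC corrects every pattern with a fraction $(1-\varepsilon)\alpha_*$ per slice, at the sampling rate of [1]. The proof combines the unfoldings through a sharp Loomis–Whitney type inequality for nuclear norms.

3) With orthonormalized cores and full observation, another convex program tolerates polynomially more errors. The barrier therefore comes from unfolding and not from convexity alone.

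To our knowledge, neither the exponent $2-2/d$ nor the constant was previously known.

Section II sets up the model. Section III states the threshold, Section IV goes beyond unfoldings, and Section V concludes. The proofs are in the appendices.

## II. NOTATIONS AND PRELIMINARIES

### A. Notations about tensor rings

A tensor is a real function on $[n]^d$. Fixing the indices $x_B$ for some $B\subseteq[d]$ gives a *section*. A *slice* fixes one index, and a *fiber* fixes all but one.

We write $\operatorname{Av}$ for the uniform average over indices. On tensors, sections and fibers we use $\langle F,F'\rangle=\operatorname{Av}FF'$ and $\|F\|_q=(\operatorname{Av}|F|^q)^{1/q}$. For $\emptyset\ne A\subsetneq[d]$, the unfolding $F_{[A]}$ has rows indexed by $x_A$. Its singular values are always multiplied by $n^{-d/2}$. Their sum $\|F\|_{*,A}$ and their maximum $\|F\|_{\mathrm{op},A}$ are dual norms, and $\|F\|_2\le\|F\|_{*,A}$. Norms of other matrices are the usual ones.

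The *Gaussian ring* of rank $r$ is
$$X(x)=\operatorname{tr}\big(G_1(x_1)\cdots G_d(x_d)\big),$$
where the $r\times r$ matrices $G_k(j)$ have independent $N(0,1/r)$ entries. Let $\Xi_k$ be the $n\times r^2$ matrix with rows $\sqrt r\operatorname{vec}G_k(j)$. Then
$$X=(\Xi_1\otimes\cdots\otimes\Xi_d)M,\qquad M=r^{-d/2}\sum_{t\in[r]^d}e_{t_1t_2}\otimes e_{t_2t_3}\otimes\cdots\otimes e_{t_dt_1}.$$
Let $V_k$ be the range of $\Xi_k$, and let $P_k$ project all mode-$k$ fibers orthogonally onto $V_k$. With $Q_k$ the polar factor of $\Xi_k$, the *orthonormalized ring* is $X^\circ=n^{d/2}(\bigotimes_kQ_k)M$.

The observed set $\Omega$ contains each index independently with probability $p$. Put $\|F\|_\Omega=p^{-1}\|1_\Omega F\|_1$. We observe $T=X+S$ on $\Omega$. The error $S$ is *$\alpha$-sparse* if it is supported in $\Omega$ and has at most $\alpha pn^{d-1}$ nonzero entries in each slice.

Let $h=\lfloor d/2\rfloor$ and $A_i=\{i,\dots,i+h-1\}$. After eliminating the sparse variable, RTRC reads
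$$\min_L\ \sum_{i=1}^{\lceil d/2\rceil}w_i\|L\|_{*,A_i}+\lambda\|T-L\|_\Omega.\tag{1}$$
We take $w_i=1/h$ for even $d$, and $w=(1,2,\dots,2,1)/(d-1)$ for odd $d$.

Throughout, $d\ge3$ and $a\ge7$ are fixed, and
$$r\to\infty,\qquad r^7\le n\le r^a,\qquad r^2n^{-h}\ln^2n\le p\le1.\tag{2}$$
Constants $c,C>0$ depend only on $d$ and $a$. "With high probability" (w.h.p.) means with probability tending to one.

### B. Preliminaries

We use four standard tools.

**(F1)** Gaussian inequalities [14]–[16]. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2L^2}$. For $m\ge k$, the singular values of a standard Gaussian $m\times k$ matrix lie in $\sqrt m\pm(\sqrt k+t)$ except with probability $2e^{-t^2/2}$. A Gaussian polynomial $f$ of degree $k$ satisfies $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ and $\|f\|_{L^q}\le(q-1)^{k/2}\|f\|_{L^2}$ for $q\ge2$.

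**(F2)** Symmetrization and contraction [14]. Let $R$ be $1_\Omega/p$ multiplied entrywise by independent random signs. For every bounded set $\mathcal F$ of tensors,
$$\mathbb E\sup_{F\in\mathcal F}|\langle1_\Omega/p-1,F_+\rangle|\le4\,\mathbb E\sup_{F\in\mathcal F}|\langle R,F\rangle|.$$

**(F3)** Matrix Bernstein [17]. Let $Y_j$ be independent centered $m\times m'$ matrices with $\|Y_j\|\le L$. If $\|\sum\mathbb EY_jY_j^{\mathsf T}\|\le v$ and $\|\sum\mathbb EY_j^{\mathsf T}Y_j\|\le v$, then $\mathbb E\|\sum Y_j\|\le\sqrt{2v\ln(m+m')}+L\ln(m+m')$.

**(F4)** Sign patterns [18], [19]. A list of $m$ real quadratics in $k$ variables has at most $(Cm)^k$ sign patterns.

The following four events hold w.h.p.

**(G1)** Every $G_k(j)$ has spectral norm at most $3$.

**(G2)** All singular values of $\Xi_k/\sqrt n$ are $1+O(r^{-5/2})$.

**(G3)** For every nonempty $J\subseteq[n]$, the rows of $\Xi_k$ in $J$ form a matrix of squared spectral norm at most $C(|J|\ln(en/|J|)+r^2)$.

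**(G4)** Every fiber of $X$ equals $sz$, where $|s-1|\le r^{-3/4}$ and
$$\|z\|_1=\sqrt{2/\pi}+O(1/r),\qquad\|z\|_2=1+O(1/r),\qquad\|z\|_\infty\le C\sqrt{\ln n}.$$

The first three follow from (F1) and union bounds. In (G4), a fiber is $j\mapsto\operatorname{tr}(G_k(j)H)$, where $H$ is a product of $d-1$ core matrices. We take $s=\|H\|_F/\sqrt r$, so that $z$ is standard Gaussian given $H$. We have $\mathbb Es^2=1$. The gradient of $s^2$ in the underlying standard Gaussians is bounded by $C/r$ times a polynomial in the spectral norms of the factors. Hence (F1) gives
$$\|s-1\|_{L^q}\le C_q/r\quad\text{for each fixed }q.\tag{3}$$
Union bounds now give (G4).

If $A$ cuts $k\ge2$ bonds of the ring, then $X^\circ_{[A]}$ has $r^k$ nonzero singular values, all equal to $r^{-k/2}$. By (G2), the same holds for $X_{[A]}$ up to factors $1+O(r^{-5/2})$, and $\|X-X^\circ\|_2=O(r^{-5/2})$.

## III. THE CORRUPTION THRESHOLD OF ROBUST TENSOR RING COMPLETION

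Put $\lambda_*=r\sqrt{\pi/2}$, $\theta_\ell=\frac{\ell}{2(\ell-1)}$ and $\theta=\theta_d$. Then $\lambda_*\alpha_*^\theta=1$.

Write $L'\preceq L$ if, for every $A$ and $k$, the sum of the $k$ largest singular values of $L'_{[A]}$ is at most that of $L_{[A]}$. A *spectral regularizer* is a real function that is nondecreasing for $\preceq$. Examples are all sums and maxima of convex, orthogonally invariant functions of unfoldings. The unfoldings need not be circular or balanced.

**Theorem 1** (Lower bound). *Assume (2) and fix $\varepsilon\in(0,1)$. W.h.p. there are a $(1+\varepsilon)\alpha_*$-sparse $S$ and a tensor $L'\preceq X$ such that $\|T-L'\|_\Omega<\|T-X\|_\Omega$. Hence $X$ does not minimize $f(L)+\lambda\|T-L\|_\Omega$ for any spectral regularizer $f$ and any $\lambda>0$, even if both depend on $X$, $\Omega$ and $S$. The same holds for $X^\circ$.*

**Theorem 2** (Matching recovery). *Assume (2), fix $\varepsilon\in(0,1)$, and set $\lambda=(1+\varepsilon/8)\lambda_*$. W.h.p., simultaneously for all $(1-\varepsilon)\alpha_*$-sparse $S$, the Gaussian ring $X$ is the unique solution of (1).*

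Two examples with $p=1$ show what must change relative to [1].

First, one unfolding is not enough. Setting a column of $X_{[A_1]}$ to zero is a $(1/n)$-sparse corruption. It does not increase $\|\cdot\|_{*,A_1}$, so that norm alone prefers $T$ to $X$.

Second, $\lambda$ must be much smaller. In our normalization, the value in [1] is of order $n^{h/2}$. If $S$ is the indicator of a cube of density above $\lambda^{-2}$, the triangle inequality shows that $T$ beats $X$ in (1). At that value of $\lambda$, this takes only $O(n^{\lceil d/2\rceil})$ errors.

The exponent in $\alpha_*$ comes from the next inequality. An *$\alpha$-weight* on $[n]^B$ is a function into $[0,1]$ whose average on each slice is at most $\alpha$. A set $A$ *splits* $B$ if $B\cap A$ and $B\setminus A$ are both nonempty.

**Lemma 1.** *Let $\Delta$ be any tensor, let $|B|=\ell\ge2$, and put $b(x_B)=\|\Delta(x_B,\cdot)\|_2$. Every $\alpha$-weight $\gamma$ on $[n]^B$ satisfies*
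$$\operatorname{Av}(\gamma b)\le\alpha^{\theta_\ell}\max_{i:\,A_i\text{ splits }B}\|\Delta\|_{*,A_i}.\tag{4}$$
*For $B=[d]$,*
$$\langle\gamma,|\Delta|\rangle\le\alpha^{\theta}\prod_i\|\Delta\|_{*,A_i}^{w_i}.\tag{5}$$

Equality holds in (5) when $\gamma=\Delta$ is the indicator of a cube of side $\alpha^{1/(d-1)}n$. The matrix case is the Schur test bound used in [3]. Our proof follows the entropy approach to the Loomis–Whitney inequality [20], [21].

## IV. RECOVERY BEYOND UNFOLDINGS

Call an $r^2$-dimensional subspace $V\subset\mathbb R^n$ *regular* if every $v\in V$ and every $J\subseteq[n]$ of density $\mu>0$ satisfy
$$\|1_Jv\|_2^2\le C_0\big(\mu\ln(e/\mu)+r^2/n\big)\|v\|_2^2.\tag{6}$$
We fix $C_0\ge1$ so that (G2) and (G3) make every $V_k$ regular.

Following the atomic-norm principle [22], let $\mathcal C$ be the convex hull of all rings $n^{d/2}(\bigotimes_kQ'_k)M$ in which each $Q'_k$ has orthonormal columns and regular range. This set depends only on $d$, $n$ and $r$.

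**Theorem 3.** *Assume (2) with $p=1$, and let $\alpha=r^{-1/2}(\ln r)^{-d}$. W.h.p., for all $\alpha$-sparse $S$, the ring $X^\circ$ is the unique minimizer of $\|X^\circ+S-L\|_1$ over $L\in\mathcal C$.*

For example, when $d=4$, spectral regularizers fail on $X^\circ$ at a fraction of order $r^{-3/2}$. The program above tolerates almost $r$ times as many errors.

## V. CONCLUSION

For Gaussian rings in the regime (2), the balanced circular unfoldings of [1] are asymptotically optimal among spectral regularizers, and their adversarial threshold is $(2/\pi r^2)^{1-1/d}$. The threshold is the same at every sampling rate allowed by (2). We have not optimized the condition $n\ge r^7$, and our results do not cover small mode sizes.

## APPENDIX A
## PROOF OF THEOREM 1

We trade a slight shrinking of $X$ for a rank-one tensor on a cube. Shrinking the signal also underlies the lower bounds in [11], [12].

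Let $n_0=\lfloor n((1+\varepsilon/2)\alpha_*)^{1/(d-1)}\rfloor$, so that $r^2=o(n_0)$. Choose a vertex $v_k$ of the polytope
$$\{v\in[-1,1]^{n_0}\times\{0\}^{n-n_0}:\ v\perp V_k\}.$$
At least $n_0-r^2$ of its coordinates are $\pm1$. Let $U$ be $\bigotimes_kv_k$, scaled so that $\|U\|_2=1$. Since $\|v_k\|_1\ge\|v_k\|_2^2$,
$$\|U\|_1\ge\Big(\frac{n_0-r^2}{n}\Big)^{d/2}=(1+o(1))\frac{(1+\varepsilon/2)^\theta}{\lambda_*}.$$

Set $S=1_\Omega U$. Each slice of the cube $[n_0]^d$ contains a binomial number of observations, with mean $pn_0^{d-1}\ge cn$. By Chernoff's bound, $S$ is w.h.p. $(1+\varepsilon)\alpha_*$-sparse.

Given the cores, $\|U\|_\Omega$ and $\|X\|_\Omega$ have means $\|U\|_1$ and $\|X\|_1$. Their variances are $O(1/(pn^d))=o(r^{-2})$. Also $\|X\|_1=\sqrt{2/\pi}+o(1)$ by (G4), and $m:=\min_A\|X\|_{*,A}=(1+o(1))r$. Hence w.h.p. $\|U\|_\Omega>\|X\|_\Omega/m$.

For small $t>0$, put $L'=(1-t/m)X+tU$. In every unfolding, $U$ has rank one, and its row and column spaces are orthogonal to those of $X$. The nonzero singular values of $L'_{[A]}$ are therefore those of $X_{[A]}$ multiplied by $1-t/m$, followed by $t$. Their sum is at most $\|X\|_{*,A}$, so $L'\preceq X$.

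On $\Omega$ we have $T-L'=(1-t)U+(t/m)X$. Thus
$$\|T-L'\|_\Omega\le\|U\|_\Omega-t\big(\|U\|_\Omega-\|X\|_\Omega/m\big)<\|T-X\|_\Omega.$$
The estimates used for $X$ also hold for $X^\circ$. ∎

## APPENDIX B
## PROOF OF LEMMA 1

Assume $m=\operatorname{Av}(\gamma b)>0$. Let $y$ be a random index with density $q=\gamma b/m$ relative to the uniform measure on $[n]^B$. Write $q_A$ for the marginal density on $A\cap B$, and put
$$\Phi(A)=\mathbb E\ln q_A(y),\qquad g=\mathbb E\ln(1/\gamma(y))\ge0.$$
The mutual information between $y_{B\cap A}$ and $y_{B\setminus A}$ is $I_A=\Phi(B)-\Phi(A)-\Phi(B\setminus A)$.

Suppose $A$ splits $B$. By Cauchy–Schwarz, the kernel $z=q/\sqrt{q_Aq_{B\setminus A}}$ has operator norm at most one, where $0/0=0$. The section of $z\Delta/b$ at $x_B$ has $\|\cdot\|_2$ norm $z(x_B)$. Applying Cauchy–Schwarz within each section gives $\|z\Delta/b\|_{\mathrm{op},A}\le1$. Duality and Jensen's inequality now yield
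$$\|\Delta\|_{*,A}\ge\operatorname{Av}(zb)=m\,\mathbb E\frac{z(y)}{\gamma(y)}\ge m\exp\Big(g+\frac{\Phi(B)+I_A}{2}\Big).\tag{7}$$

For $k\in B$ we have $\mathbb E[\gamma q_{\{k\}}/q]\le\operatorname{Av}(\gamma q_{\{k\}})\le\alpha$. By Jensen's inequality, $\Phi(B)-\Phi(\{k\})\ge\ln(1/\alpha)-g$. Put $\Psi=\Phi(B)-\sum_{k\in B}\Phi(\{k\})$ and sum over $k$:
$$(\ell-1)\Phi(B)+\Psi\ge\ell\big(\ln(1/\alpha)-g\big).\tag{8}$$

Any two modes are separated by some $A_i$. We can therefore divide $B$ into singletons by $\ell-1$ successive splits, each induced by an $A_i$. The mutual informations across these splits sum to $\Psi$, and each is at most the corresponding $I_{A_i}$. So $\Psi\le(\ell-1)I_{A_i}$ for some $A_i$ that splits $B$. For this $A_i$, (7) and (8) give
$$\ln(\|\Delta\|_{*,A_i}/m)\ge\theta_\ell\ln(1/\alpha)+(1-\theta_\ell)g.$$
Since $\theta_\ell\le1$, this proves (4).

For $B=[d]$, the chain rule gives
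$$\Psi=I_{A_1}+\sum_{i=2}^{h}I(y_{i-1};y_i,\dots,y_h)+\sum_{i=2}^{d-h}I(y_{h+1},\dots,y_{h+i-1};y_{h+i}).$$
Each term with index $i$ is at most $I_{A_i}$. For odd $d$, this says that $\Psi\le(d-1)\sum_iw_iI_{A_i}$. For even $d$, the same bound follows by averaging over rotations of the ring. Average the logarithm of (7) with weights $w_i$ and apply (8) to obtain (5). ∎

## APPENDIX C
## TWO LEMMAS ON REGULAR SUBSPACES

Put $K=\sqrt{2C_0\ln(en)}$.

**Lemma 2.** *Let $v$ lie in a tensor product of $m\le d$ regular subspaces, with $\|v\|_2=1$. Then*
$$\|v\|_4\le C,\qquad\|v\|_1\ge c,\qquad\|(|v|-K^m)_+\|_2\le Cr^{-5/2}.$$
*Moreover, each slice of $v$ has $\|\cdot\|_2$ norm at most $Cr$.*

*Proof.* Let $b(j)$ be the norm of the $j$th slice in a given mode. Averaging (6) over fibers shows that $b$ also satisfies (6). The $j$th largest value of $b^2$ is therefore at most $C_0(\ln(en/j)+r^2/j)$. This gives $\max b\le Cr$ and $\|b\|_4\le C$.

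If $J=\{b>K\}$ has density $\mu>0$, then $\|1_Jb\|_2^2\ge2C_0\mu\ln(e/\mu)$. So (6) forces $\|1_Jb\|_2^2\le2C_0r^2/n$.

The first and third bounds now follow by induction on $m$, applied to the slices. The second follows from the first by Hölder's inequality. ∎

Suppose $B\ne\emptyset$ and the fibers of $F$ in each mode outside $B$ lie in a regular subspace. Let $b(x_B)=\|F(x_B,\cdot)\|_2$. For an $\alpha$-weight $\gamma$ on $[n]^d$, its section averages $\bar\gamma(x_B)$ form an $\alpha$-weight on $[n]^B$. Applying Lemma 2 to each section gives
$$\langle\gamma,|F|\rangle\le K^{d-1}\operatorname{Av}(\bar\gamma b)+Cr^{-5/2}\operatorname{Av}b.\tag{9}$$

Let $P_{-k}=\prod_{j\ne k}P_j$, let $\mathbb T_k$ be its range, and let $\mathbb T=\sum_k\mathbb T_k$. For $F\in\mathbb T$, define
$$\tau(F)=\min\sum_k\operatorname{Av}b_k.$$
The minimum is over decompositions $F=\sum F_k$ with $F_k\in\mathbb T_k$, and $b_k$ lists the $\|\cdot\|_2$ norms of the mode-$k$ slices of $F_k$.

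**Lemma 3.** *If the $V_k$ are regular, then $\tau(F)\le C\|F\|_1$ on $\mathbb T$.*

*Proof.* The decomposition $F=P_1\cdots P_dF+\sum_k(I-P_k)P_{-k}F$ gives $\tau(F)\le C\|F\|_2$.

Now normalize $\tau(F)=1$, take a minimizing decomposition, and put $e=\|F\|_1$. For $\Lambda\ge1$, let $J_k=\{b_k>\Lambda\}$ and $m_k=\operatorname{Av}(1_{J_k}b_k)$. The density of $J_k$ is at most $m_k/\Lambda$. Lemma 2 and Hölder's inequality, applied in each slice, give
$$cm_k\le\|1_{J_k}F_k\|_1\le e+\sum_{j\ne k}\|1_{J_k}F_j\|_1\le e+C(m_k/\Lambda)^{3/4}.$$
Hence $m_k\le C(e+\Lambda^{-3})$.

The tensor $F'=\sum_k(1-1_{J_k})F_k$ lies in $\mathbb T$. It satisfies $\tau(F')\ge1-\sum m_k$, $\|F'\|_1\le e+\sum m_k$ and $\|F'\|_4\le C\Lambda$. Therefore
$$1-C(e+\Lambda^{-3})\le C\|F'\|_2\le C\|F'\|_1^{1/3}\|F'\|_4^{2/3}\le C(e\Lambda^2+\Lambda^{-1})^{1/3}.$$
Taking $\Lambda$ to be a large constant forces $e\ge c$. ∎

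Combining Lemma 3 with (9) for $B=\{k\}$, we obtain for every $\alpha$-weight $\gamma$
$$\langle\gamma,|F|\rangle\le C(K^{d-1}\alpha+r^{-5/2})\|F\|_1\qquad(F\in\mathbb T).\tag{10}$$

## APPENDIX D
## PROOF OF THEOREM 2

Put $\alpha=(1-\varepsilon)\alpha_*$ and $\alpha'=\alpha_*\ln r$. All error terms below are uniform in the perturbation $\Delta$.

Call $t(x)=\sum_kt_k(x_k)$ *additive* if all $t_k\ge0$. Linear programming duality gives
$$\|F\|_{(\alpha)}:=\max_{\alpha\text{-weights }\gamma}\langle\gamma,|F|\rangle=\min_{t\text{ additive}}\big\{\operatorname{Av}(|F|-t)_++\alpha\operatorname{Av}t\big\}.\tag{11}$$
For an optimal $t$, complementary slackness shows that the indicator of $\{|F|>t\}$ is an $\alpha$-weight.

### 1) Decomposition of a perturbation

Obtain $Z_i$ from $X_{[A_i]}$ by replacing its nonzero singular values by one. Let $\rho_i$ be the nuclear norm of $\Delta_{[A_i]}$ after projecting off both the row and column spaces of $X_{[A_i]}$. Put
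$$Z=\sum w_iZ_i,\qquad\rho=\sum w_i\rho_i,\qquad u=u(\Delta)=r\|\Delta\|_1+\rho.$$
By the subgradient inequality, replacing $X$ by $X+\Delta$ increases the regularizer in (1) by at least $\langle Z,\Delta\rangle+\rho$.

Let $\Delta_B=\prod_{k\in B}(I-P_k)\prod_{k\notin B}P_k\,\Delta$. Then $\Pi\Delta=\sum_{|B|\le1}\Delta_B$ is the orthogonal projection onto $\mathbb T$. If $A_i$ splits $B$, the projections defining $\Delta_B$ annihilate both singular spaces of $X_{[A_i]}$. Hence $\|\Delta_B\|_{*,A_i}\le\rho_i$. With Lemma 3, this gives
$$\|\Delta-\Pi\Delta\|_2\le C\rho,\qquad\tau(\Pi\Delta)\le C\|\Pi\Delta\|_1\le Cu.\tag{12}$$
In particular,
$$|\langle F,\Delta\rangle|\le C\zeta u\quad\text{if all slices of }F\text{ have }\|\cdot\|_2\text{ norm at most }\zeta.\tag{13}$$

Let $N=\Delta_{[d]}$. Apply (10) to $\Pi\Delta$. Apply (9) and (4) to each $\Delta_B$ with $2\le|B|<d$. Both $\alpha'$ and $(\alpha')^{\theta_\ell}$ for $2\le\ell<d$ are $O(r^{-1-c})$. This gives the first estimate below, and (5) gives the second:
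$$\|\Delta-N\|_{(\alpha')}=o(u/r),\qquad\|\Delta\|_{(\alpha)}\le\alpha^\theta\rho+o(u/r).\tag{14}$$

### 2) Replacing the subgradient by a sign tensor

We show that w.h.p.
$$\langle Z,\Delta\rangle=\lambda_*\langle\operatorname{sgn}X,\Delta\rangle+o(u).\tag{15}$$
The tensor $Z_i/r-X$ lies in $\bigotimes V_k$ and has $\|\cdot\|_2$ norm $O(r^{-5/2})$. By Lemma 2 and (13), its inner product with $\Delta$ is $O(r^{-3/2}u)$. It remains to prove $\langle W,\Delta\rangle=o(u/r)$ for $W=X-\sqrt{\pi/2}\operatorname{sgn}X$.

*The part outside $\mathbb T$.* With row indices $x,x'$ and column indices $y,y'$,
$$\|W\|_{\mathrm{op},A_i}^4\le\operatorname{Av}W(x,y)W(x,y')W(x',y)W(x',y').$$
Tuples in which $x,x'$ or $y,y'$ share a coordinate contribute $O(1/n)$ in expectation. Every other tuple has expectation $\mathbb E\kappa^2$, where $\kappa$ is the mean of $W(x,y)W(x,y')$ given the core matrices indexed by $y,y'$.

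By Jensen's inequality, $\mathbb E\kappa^2$ can only increase if we also condition on all matrices indexed by $x$ except the first, $G$. The two entries of $X$ are then $\operatorname{tr}(GHY)$ and $\operatorname{tr}(GHY')$, where $H,Y,Y'$ are independent products of core matrices. These entries are conditionally Gaussian. Let $s,s'$ be their standard deviations and $\omega$ their correlation.

Their covariance $\chi=\operatorname{tr}(Y^{\mathsf T}H^{\mathsf T}HY')/r$ satisfies
$$\mathbb E\chi^2=r^{-3}\,\mathbb E\|H^{\mathsf T}HY\|_F^2=O(r^{-2}).$$
Also $|\omega|\le4|\chi|+2|s-1|+2|s'-1|$. By (F1) and (3), each of $s-1$, $s'-1$ and $\omega$ is $O(1/r)$ in $L^6$.

The Gaussian arcsine identity shows that the conditional mean of $W(x,y)W(x,y')$ is
$$(s-1)(s'-1)\omega+\arcsin\omega-\omega.$$
Since $|\arcsin\omega-\omega|\le|\omega|^3$, we get $\mathbb E\|W\|_{\mathrm{op},A_i}^4=O(r^{-6})$. So w.h.p. $\|W\|_{\mathrm{op},A_i}\le r^{-5/4}$ for all $i$. It follows that $|\langle W,\Delta-\Pi\Delta\rangle|\le Cr^{-5/4}\rho$.

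*The part in $\mathbb T$.* Consider a mode-$j$ fiber $sz$ of $X$. Given $z$ and the other cores, $V_j$ is the sum of $\mathbb Rz$ and a uniformly random $(r^2-1)$-dimensional subspace of $z^\perp$. Let $P'$ project onto the latter. Then
$$P_j\operatorname{sgn}z=\frac{\|z\|_1}{\|z\|_2^2}\,z+P'\operatorname{sgn}z.$$
Except with probability $Ce^{-cr^2}$, the map $P'$ multiplies the Euclidean length of a fixed vector by at most $Cr/\sqrt n$. Apply this to $\operatorname{sgn}z$ and to the coordinate vectors. Cauchy–Schwarz gives $\|P'\operatorname{sgn}z\|_\infty\le Cr^2/\sqrt n$. Together with (G4), this shows that w.h.p.
$$\|P_jW\|_\infty\le r^{-1/2}\quad\text{for all }j.$$

We have $\Pi W=\sum_kP_{-k}W-(d-1)P_1\cdots P_dW$. Take $F=P_{-k}W$ and any $j\ne k$. Each section of $F$ with $x_j,x_k$ fixed is the projection of a section of $P_jW$ onto a product of regular subspaces. Its norm is therefore at most $r^{-1/2}$. For $F=P_1\cdots P_dW$, the same holds for each slice.

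In both cases, Lemma 2 shows that all slices of $(|F|-K^dr^{-1/2})_+$ have norm $O(r^{-3})$. By (13),
$$|\langle F,\Delta\rangle|\le K^dr^{-1/2}\|\Delta\|_1+Cr^{-3}u=o(u/r).$$
Since $\langle W,\Pi\Delta\rangle=\langle\Pi W,\Delta\rangle$, this proves (15).

### 3) Signs are balanced on low-rank level sets

Let $\eta=r^{-1/5}$. We claim that the following holds w.h.p. in every section with $x_3,\dots,x_d$ fixed. If $E$ is the set of positive entries of an $n\times n$ matrix of rank at most $r+2$, then
$$\Big|\sum_E\operatorname{sgn}X\Big|\le\eta|E|+2r^2n.\tag{16}$$
We count sign patterns of low-rank matrices, as in [23].

By symmetry, it suffices to consider a violation with a positive sum. Choose $I,J\subseteq[n]$ with $|I|+|J|$ minimal such that $E'=E\cap(I\times J)$ satisfies
$$\sum_{E'}(\operatorname{sgn}X-\eta)>r^2(|I|+|J|).$$
By minimality, every row and column of $E'$ contributes more than $r^2$. Each thus has more than $r^2$ entries and mean sign above $\eta$. Assume $|I|\le|J|=m$. The other case exchanges the first two cores.

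Condition on all cores except the second, subject to the parts of (G1)–(G4) that depend only on them. Let $\varphi\ge\operatorname{sgn}$ be continuous, linear on $[-\eta/10,0]$, and equal to $\operatorname{sgn}$ elsewhere.

Fix more than $r^2$ entries in column $x_2$, and consider the average of $\varphi(X)$ over them. By (G4), each entry has standard deviation at least $1/2$, so this average has mean at most $\eta/2$. By (G1) and (G3), it is a $C\sqrt{\ln n}/(\eta r)$-Lipschitz function of $\sqrt r\,G_2(x_2)$. It therefore exceeds $\eta$ with probability at most $\exp(-cr^{6/5}/\ln n)$.

The columns are conditionally independent. So a fixed triple $(I,J,E')$ has all its columns biased with probability at most $\exp(-cmr^{6/5}/\ln n)$. By (F4), applied to a rank factorization, there are at most $n^{Cmr}$ triples. Summing over $m$ and over sections proves (16).

### 4) The sparse part is uncorrelated with the signs

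The trivial bound $|\langle\operatorname{sgn}X,\Delta\rangle|\le\|\Delta\|_1$ would lose a constant factor in the threshold. We improve it to
$$|\langle\operatorname{sgn}X,\Delta\rangle|\le\|\Delta\|_1-\|\Delta\|_{(\alpha)}+o(u/r).\tag{17}$$

Let $D$ be a best rank-$r$ approximation of $N$ in the unfolding $A_2$. Then $\|D\|_2\le C\rho$ and $\|N-D\|_2\le C\rho/\sqrt r$. We have $\|F\|_{(\alpha')}\le\sqrt{\alpha'}\|F\|_2$ for every $F$, and $\alpha'=o(1/r)$. Hence (14) gives $\|\Delta-D\|_{(\alpha')}=o(u/r)$.

Let $t$ be optimal in (11) for $\|D\|_{(\alpha')}$, and put $\psi=\operatorname{sgn}(D)(|D|-t)_+$. Pointwise,
$$|\Delta-\psi|\le|\Delta|-|\psi|+2\cdot1_{\{|D|>t\}}|\Delta-D|.$$
The indicator is an $\alpha'$-weight, so
$$\|\Delta-\psi\|_1\le\|\Delta\|_1-\|\psi\|_1+o(u/r).\tag{18}$$
In particular, $\|\psi\|_1=O(u/r)$. Also $\alpha'\operatorname{Av}t\le\|D\|_{(\alpha')}=O(u/r)$, so $\alpha\operatorname{Av}t=o(u/r)$. Using $t$ in (11) at level $\alpha$ gives
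$$\|\Delta\|_{(\alpha)}\le\|\psi\|_1+o(u/r).\tag{19}$$

Finally, write
$$\psi=\int_0^\infty\big(1_{\{D-t>y\}}-1_{\{-D-t>y\}}\big)\,dy.$$
Since $A_2$ separates modes $1$ and $2$, the tensors $\pm D-t-y$ have rank at most $r+2$ on each section in (16). Each level set has density at most $\|D\|_2^2/y^2$. Therefore
$$|\langle\operatorname{sgn}X,\psi\rangle|\le\eta\|\psi\|_1+2\int_0^\infty\min\Big(\frac{\|D\|_2^2}{y^2},\frac{2r^2}{n}\Big)dy\le\eta\|\psi\|_1+\frac{Cr\rho}{\sqrt n}=o(u/r).$$
Together with (18) and (19), this proves (17).

### 5) Sampling

This step is a duality argument in the spirit of dense model theorems [24]. Condition on the cores, and let
$$\mathcal F=\{\Delta-t:\ u(\Delta)\le1,\ t\text{ additive},\ \operatorname{Av}t\le r\}.$$
Take $R$ as in (F2). By Step 1, $\sup_{\mathcal F}|\langle R,F\rangle|\le C(a_1+a_2+ra_3)$. Here $a_1=\max_i\|R\|_{\mathrm{op},A_i}$, the number $a_2$ is the largest norm of a mode-$k$ slice of any $P_{-k}R$, and $a_3$ is the largest absolute slice average of $R$.

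We bound each term by (F3), using block-diagonal matrices for the maxima.

- For $a_1$, take $v=1/(pn^h)$ and $L=1/(pn^{d/2})$. This gives $\mathbb Ea_1\le C/(r\sqrt{\ln n})$.
- For $a_2$, expand each slice in an orthonormal basis of $\bigotimes_{j\ne k}V_j$. By Lemma 2, the vector of basis values at any index has length at most $Cr^{d-1}$. So $v,L\le Cr^{2d-2}/(pn^{d-1})\le Cr^{-3}$ by (2).
- For $a_3$, take $v=L=1/(pn^{d-1})\le r^{-9}$.

By (F2) and Markov's inequality, w.h.p.
$$\sup_{F\in\mathcal F}|\langle1_\Omega/p-1,F_+\rangle|=o(1/r).$$

Normalize $u=1$, and let $t$ be optimal in (11) for $\|\Delta\|_{(\alpha)}$. Then $\operatorname{Av}t\le1/(r\alpha)\le r$. If $\Gamma$ is the support of any $\alpha$-sparse error, then
$$\|1_\Gamma\Delta\|_\Omega\le\langle1_\Omega/p,(|\Delta|-t)_+\rangle+\alpha\operatorname{Av}t.$$
We have $(|\Delta|-t)_+=(\Delta-t)_++(-\Delta-t)_+$, and likewise with $t=0$. Consequently, for all $\Delta$ and $\Gamma$,
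$$\|1_\Gamma\Delta\|_\Omega\le\|\Delta\|_{(\alpha)}+o(u/r),\qquad\|\Delta\|_\Omega\ge\|\Delta\|_1-o(u/r).\tag{20}$$

### 6) Conclusion of the proof

Replacing $X$ by $X+\Delta$ increases the objective in (1) by at least
$$\langle Z,\Delta\rangle+\rho+\lambda\big(\|\Delta\|_\Omega-2\|1_\Gamma\Delta\|_\Omega\big).$$
By (15), (17) and (20), this is at least
$$(\lambda-\lambda_*)\|\Delta\|_1+\rho-(2\lambda-\lambda_*)\|\Delta\|_{(\alpha)}-o(u).$$
Since $\theta\ge1/2$,
$$(2\lambda-\lambda_*)\alpha^\theta=(1+\varepsilon/4)(1-\varepsilon)^\theta\le1-\varepsilon/4.$$
By (14), the increase is therefore at least $(\varepsilon/8-o(1))u$. This is positive for every $\Delta\ne0$. ∎

## APPENDIX E
## PROOF OF THEOREM 3

Injective rings determine their cores up to a gauge transformation [25]. We need a quantitative version whose constant does not depend on $r$.

**Lemma 4.** *Let $X'=n^{d/2}(\bigotimes Q'_k)M$, where each $Q'_k$ has orthonormal columns, and let $\delta=\|X'-X^\circ\|_2$. There are orthogonal $r\times r$ matrices $O_k$, indexed cyclically, such that*
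$$\|Q'_k(O_k\otimes O_{k+1})^{\mathsf T}-Q_k\|_F\le C\delta r\quad\text{for all }k.$$

*Proof.* The left side is at most $2r$, so we may assume that $\zeta=\delta^2/2$ is small. Rearrange the contraction $B_k=Q_k^{\mathsf T}Q'_k$ as $R_k(tt',ss')=B_k(ts,t's')/r$. Then
$$\|R_k\|_F\le1,\qquad\operatorname{tr}(R_1\cdots R_d)=\langle X^\circ,X'\rangle=1-\zeta.$$
Since $d\ge3$, both $\|R_k\|$ and $\|R_kR_{k+1}\|_F$ are at least $1-\zeta$.

Let $a_k,b_k$ be top left and right singular vectors of $R_k$. Then $\|R_k-a_kb_k^{\mathsf T}\|_F^2\le2\zeta$, and the remaining squared singular values sum to at most $2\zeta$. Hence
$$(1-\zeta)^2\le\operatorname{tr}(R_k^{\mathsf T}R_kR_{k+1}R_{k+1}^{\mathsf T})\le(b_k^{\mathsf T}a_{k+1})^2+4\zeta.$$
Choose signs so that $b_k^{\mathsf T}a_{k+1}>0$ for $k<d$. The last inner product is then positive too, because the product of all $d$ of them is $1-O(\sqrt\zeta)$. It follows that $\|R_k-a_ka_{k+1}^{\mathsf T}\|_F^2\le C\zeta$. Expanding the square gives $a_k^{\mathsf T}R_ka_{k+1}\ge1-C\zeta$.

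View $a_k$ as an $r\times r$ matrix. Since $B_k$ is a contraction,
$$1-C\zeta\le\|a_k\|_*\|a_{k+1}\|_*/r\le\|a_k\|_*/\sqrt r.$$
So an orthogonal polar factor $O_k$ of $a_k$ satisfies $\|a_k-O_k/\sqrt r\|_F^2\le C\zeta$. Thus $\|B_k-O_k\otimes O_{k+1}\|_F^2\le C\zeta r^2$. Since $\|B_k\|_F\ge(1-\zeta)r$, expanding the square gives
$$\operatorname{tr}\big(B_k(O_k\otimes O_{k+1})^{\mathsf T}\big)\ge(1-C\zeta)r^2,$$
which is equivalent to the claim. ∎

Let $X'$ be one of the rings generating $\mathcal C$, and let $\delta=\|X'-X^\circ\|_2$. The transformation in Lemma 4 preserves $X'$ and the ranges of its cores. We may therefore assume that $E_k=Q'_k-Q_k$ satisfies $\|E_k\|_F\le C\delta r$.

Telescoping twice writes $X'-X^\circ$ as an element of $\mathbb T$ plus $\sum_{j<k}F_{jk}$. Here $F_{jk}$ is a ring with factors $E_j,E_k$ in modes $j,k$, and with $Q_l$ or $Q'_l$ in every other mode $l$.

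Contracting two modes of $M$ with unit vectors leaves a tensor of Euclidean norm at most $r^{-3/2}$. Hence
$$\|F_{jk}(x_j,x_k,\cdot)\|_2\le\sqrt r\,f_j(x_j)f_k(x_k),$$
where $f_j(x_j)$ is $\sqrt n/r$ times the length of row $x_j$ of $E_j$. In particular, $\|f_j\|_2\le C\delta$.

Let $\gamma$ be the indicator of the support of $S$, and put $\beta=K^{d-1}\alpha+r^{-5/2}$. Cauchy–Schwarz gives $\operatorname{Av}(\bar\gamma f_jf_k)\le\alpha\|f_j\|_2\|f_k\|_2$. With (9), we obtain
$$\|F_{jk}\|_1\le C\sqrt r\,\delta^2,\qquad\langle\gamma,|F_{jk}|\rangle\le C\beta\sqrt r\,\delta^2.\tag{21}$$

A row of $\sqrt n\,Q_k$ is distributed as the first $r^2$ coordinates of $\sqrt n\,g/|g|$, where $g$ is standard Gaussian in $\mathbb R^n$. Each entry of $X^\circ$ is thus distributed as an entry of $X$ times a factor that is at most $2^d$, except with probability $Ce^{-cn}$. Using (F1) with $q=C\ln n$, we find that w.h.p. $\|X^\circ\|_\infty\le CK^d$.

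Now let $L=\sum_l\mu_lX'_l$ be a convex combination of generators, and put $\Delta=L-X^\circ$. All generators have unit norm, so
$$\sum_l\mu_l\|X'_l-X^\circ\|_2^2=-2\langle X^\circ,\Delta\rangle\le CK^d\|\Delta\|_1.$$
Averaging (21) gives a decomposition $\Delta=F_0+F_1$ with $F_0\in\mathbb T$ and
$$\|F_1\|_1\le C\sqrt r\,K^d\|\Delta\|_1,\qquad\langle\gamma,|F_1|\rangle\le C\beta\sqrt r\,K^d\|\Delta\|_1.$$
Applying (10) to $F_0$ yields
$$\langle\gamma,|\Delta|\rangle\le C\beta\sqrt r\,K^d\|\Delta\|_1\le C(\ln r)^{-1/2}\|\Delta\|_1.$$
For large $r$ and $\Delta\ne0$, it follows that
$$\|S-\Delta\|_1-\|S\|_1\ge\|\Delta\|_1-2\langle\gamma,|\Delta|\rangle>0.$$
Since $X^\circ\in\mathcal C$ w.h.p., the theorem follows. ∎

## REFERENCES

[1] H. Huang, Y. Liu, and C. Zhu, "Robust tensor recovery using low-rank tensor ring," arXiv:1904.00435, 2019.

[2] E. J. Candès, X. Li, Y. Ma, and J. Wright, "Robust principal component analysis?," *J. ACM*, vol. 58, 2011.

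[3] V. Chandrasekaran, S. Sanghavi, P. A. Parrilo, and A. S. Willsky, "Rank-sparsity incoherence for matrix decomposition," *SIAM J. Optim.*, vol. 21, 2011.

[4] D. Hsu, S. M. Kakade, and T. Zhang, "Robust matrix decomposition with sparse corruptions," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[5] Y. Chen, A. Jalali, S. Sanghavi, and C. Caramanis, "Low-rank matrix recovery from errors and erasures," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[6] B. Huang, C. Mu, D. Goldfarb, and J. Wright, "Provable models for robust low-rank tensor completion," *Pacific J. Optim.*, vol. 11, 2015.

[7] D. Driggs, S. Becker, and J. Boyd-Graber, "Tensor robust principal component analysis: Better recovery with atomic norm regularization," arXiv:1901.10991, 2019.

[8] A. Anandkumar, P. Jain, Y. Shi, and U. N. Niranjan, "Tensor vs matrix methods: Robust tensor decomposition under block sparse perturbations," arXiv:1510.04747, 2015.

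[9] J.-F. Cai, J. Li, and D. Xia, "Generalized low-rank plus sparse tensor estimation by fast Riemannian optimization," arXiv:2103.08895, 2021.

[10] Y. Shen and D. Xia, "Quantile and pseudo-Huber tensor decomposition," arXiv:2309.02698, 2023.

[11] S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar, and B. Hassibi, "Simultaneously structured models with application to sparse and low-rank matrices," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[12] C. Mu, B. Huang, J. Wright, and D. Goldfarb, "Square deal: Lower bounds and improved relaxations for tensor recovery," in *Proc. ICML*, 2014.

[13] H. Huang, J. Liu, Y. Liu, and C. Zhu, "Provable tensor ring completion," arXiv:1903.03315, 2019.

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Springer, 1991.

[15] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[16] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

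[17] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, vol. 8, 2015.

[18] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

[19] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

[20] L. H. Loomis and H. Whitney, "An inequality related to the isoperimetric inequality," *Bull. Amer. Math. Soc.*, vol. 55, 1949.

[21] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inf. Control*, vol. 36, 1978.

[22] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, "The convex geometry of linear inverse problems," *Found. Comput. Math.*, vol. 12, 2012.

[23] N. Srebro, N. Alon, and T. Jaakkola, "Generalization error bounds for collaborative prediction with low-rank matrices," in *Proc. NIPS*, 2004.

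[24] W. T. Gowers, "Decompositions, approximate structure, transference, and the Hahn–Banach theorem," *Bull. London Math. Soc.*, vol. 42, 2010.

[25] A. Molnár, J. Garre-Rubio, D. Pérez-García, N. Schuch, and J. I. Cirac, "Normal projected entangled pair states generating the same state," *New J. Phys.*, vol. 20, 2018.
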